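# Beating Basis Pursuit on Noisy Data Requires a Weaker Inductive Bias: Sharp Trade-offs for All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Donhauser et al. (2022) showed that the $\ell_p$-norm which best promotes sparsity is a poor choice for interpolating noisy data. We ask whether a better designed norm avoids this conflict, and determine the trade-off over all symmetric norms that are not tuned to the dimension. In Gaussian linear regression with $d\asymp n^\beta$, no such norm that recovers 1-sparse vectors from $O(\log d)$ noiseless samples improves on the rate $\sigma^2/\log(d/n)$ of basis pursuit, even by a constant factor. A rate $n^{-\alpha}$ with $\alpha<\min(1,\beta-1)$ raises the noiseless sample complexity to order $(\log d)^{\beta/(\beta-1-\alpha)}$. Explicit sorted $\ell_1$-norms attain these bounds. We also find the best worst-case rate of a fixed symmetric norm over 1-sparse ground truths. It is $n/d$ for $\beta<2$, $e^{(2+o(1))\sqrt{\log n}}/n$ for $\beta=2$, and $(\log n)^{\beta/(\beta-2)}/n$ for $\beta>2$. In particular, no fixed symmetric norm is minimax optimal.

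## 1. Introduction

Part of the appeal of min-norm interpolation is that there is nothing to tune. One fixes a norm, or an algorithm whose implicit bias selects one, and uses it on problems of every size. That single norm then has two tasks: it must single out the ground truth, and it must absorb the noise harmlessly.

For sparse linear models, the familiar norms do only one of these well. The min-$\ell_1$-norm interpolator (basis pursuit) recovers a 1-sparse vector from order $\log d$ noiseless samples, but its error on noisy data is $(1+o(1))\sigma^2/\log(d/n)$ (Wang et al., 2022). Donhauser et al. (2022) proved that $p\in(1,2)$ gives polynomial rates on noisy data. These norms, however, lose exact recovery altogether. The authors interpret their result as a trade-off between the strength of the inductive bias and resilience to noise.

A one-parameter family cannot tell us whether that trade-off is intrinsic. This leads to the following question:

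> *Must every norm give up some of its bias towards sparsity in order to interpolate noise at a fast rate, and if so, how much?*

We answer it for all norms on sequences that treat the coordinates symmetrically. For isotropic Gaussian features and $d\asymp n^\beta$ with $\beta>1$:

- We show that any improvement on the noisy rate of basis pursuit increases the noiseless sample complexity, and we determine the increase. Sorted $\ell_1$-norms with slowly decaying weights are extremal. For them, a polynomial rate costs only a power of $\log d$ (Section 2).
- We determine the best worst-case rate that one symmetric norm can achieve. For $\beta>2$ it exceeds the minimax rate by a factor of order $(\log n)^{2/(\beta-2)}$ (Section 3).

The lower bounds assume no smoothness, curvature or separability. They come from comparing the interpolators of the same norm across dimensions.

## 2. A Trade-off for All Symmetric Norms

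### 2.1 Setting

We observe $y=Xw^*+\xi$, where $X\in\mathbb R^{n\times d}$ has i.i.d. standard normal entries and $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. By homogeneity we take $\sigma=1$. We fix $\beta>1$ and let $d=d(n)=\lceil n^\beta\rceil$.

A *symmetric norm* is a norm on the finitely supported real sequences that is invariant under permutations and sign changes. We normalize it by $\|e_1\|=1$, so that $\|w\|_\infty\le\|w\|\le\|w\|_1$. Examples are the $\ell_p$, Orlicz and Lorentz norms. Restricting the norm to $\mathbb R^d$ defines the min-norm interpolators
$$\hat w\in\arg\min\{\|w\|:Xw=y\}.$$

**Error on noisy data.** Let $\mathcal R_n(w^*)$ be the median of $\|\hat w-w^*\|_2^2$. If there are several minimizers we take the one closest to $w^*$, so our lower bounds cover every tie-breaking rule.

**Strength of the inductive bias.** Let $N(d)$ be the smallest number of noiseless samples for which $w^*=e_1\in\mathbb R^d$ is the unique min-norm interpolator with probability at least $1/2$. For $\ell_p$ with $1<p\le2$ we have $N(d)=d$. For $\ell_1$ it is classical that $N(d)\asymp\log d$. No symmetric norm does better: since $\|w\|\le\|w\|_1$ with equality at $e_1$, basis pursuit recovers $e_1$ whenever $\|\cdot\|$ does.

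The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ may depend on $\beta$, the norm and other fixed parameters, but not on $n$ or the sparsity $s$. Asymptotic bounds hold for all large $n$ unless stated otherwise. For $K\ge1$ we write
$$\ell(K)=\log K+2\log\log(eK)+9 .$$

### 2.2 Main Results

**Theorem 2.1.** *Fix a symmetric norm and a finitely supported ground truth $w^*$, for instance $w^*=e_1$.*

*(a) If $\mathcal R_n(w^*)\le(\theta+o(1))/\log n$ with $0\le\theta\le\frac1{\beta-1}$, then*
$$N(d)\ge(\log d)^{\frac{\beta}{\beta-1}-\theta-o(1)}.$$

*(b) If $\mathcal R_n(w^*)\lesssim n^{-\alpha}$ with $0<\alpha<\beta-1$, then*
$$N(d)\gtrsim(\log d)^{\frac{\beta}{\beta-1-\alpha}}.$$

*(c) If $\mathcal R_n(w^*)\le Kn/d$ for a constant $K\ge e^\beta$, then $N(d)\gtrsim d^{1/\ell(K)}$.*

The proof is in Appendix B. The matching constructions are sorted $\ell_1$-norms,
$$\|w\|=\sum_j\lambda_j|w|_{(j)},\qquad 1=\lambda_1\ge\lambda_2\ge\dots\ge0,$$
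where $|w|_{(1)}\ge|w|_{(2)}\ge\cdots$ are the ordered absolute entries of $w$.

**Theorem 2.2.** *Let $1\le s\le n^{1-c}$ for a fixed $c>0$. In each case below, the error bound holds with probability $1-o(1)$, simultaneously for all $s$-sparse $w^*$ and all min-norm interpolators.*

*(a) If $\lambda_j=(\log(ej))^{-(A-1)/2}$ with $1\le A<\frac\beta{\beta-1}$, then $N(d)\lesssim(\log d)^A$ and*
$$\|\hat w-w^*\|_2^2=\Big(\frac{\beta}{\beta-1}-A+o(1)\Big)\frac1{\log n}.$$

*(b) For the same weights with $A>\frac\beta{\beta-1}$, we have $N(d)\lesssim(\log d)^A$ and*
$$\|\hat w-w^*\|_2^2\lesssim\frac{s\,(\log d)^A}{n\,(\log(es))^{A-1}}+\frac n{d^{1-1/A}} .$$

*(c) If $\lambda_j=j^{-\gamma/2}$ with $0<\gamma<1$ and $sd^\gamma\le n^{1-c}$, then $N(d)\lesssim d^\gamma\log d$ and, with a universal constant $C$,*
$$\|\hat w-w^*\|_2^2\le C\Big(\frac{sd^\gamma\log d}{n}+\frac{e^{1/\gamma}}{\sqrt\gamma}\,\frac nd\Big).$$

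*(d) If $\lambda_j=\exp(-\sqrt{(\log j)/2})$, then*
$$\|\hat w-w^*\|_2^2\le e^{(1+o(1))\sqrt{2\log d}}\Big(\frac sn+\frac nd\Big).$$

The proof is in Appendix C.

**Basis pursuit is optimal for its strength.** Suppose $N(d)\le(\log d)^{1+o(1)}$. Theorem 2.1(a) then rules out every $\theta<\frac1{\beta-1}$, so
$$\limsup_{n\to\infty}\ \mathcal R_n(w^*)\log(d/n)\ge1 .$$
Basis pursuit attains the value 1. Its slow rate, including the constant, is therefore forced by its noiseless sample complexity alone. Any rate $o(1/\log n)$ already requires $N(d)\ge(\log d)^{\beta/(\beta-1)-o(1)}$.

**Tightness of the lower bounds.** Each part of Theorem 2.1 is matched by the corresponding part of Theorem 2.2.

- In (a), take $A=\frac\beta{\beta-1}-\theta$. The exponent is sharp for every $\theta\in(0,\frac1{\beta-1}]$.
- In (b), take $A=\frac{\beta}{\beta-1-\alpha}$. The bound is sharp up to a constant factor for every $\alpha<\min(1,\beta-1)$.
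- In (c), take $\gamma\sim1/\log K$. For $\beta<2$, the exponent is sharp to first order as $K\to\infty$.

**Comparison with $\ell_p$-norms.** For $w^*=e_1$ and fixed $p\in(1,2)$, Donhauser et al. (2022) obtain the rate $d^{2p-2}/n^p\vee n/d$ on a bounded range of $\beta$. The first term equals $n^{-1+(2\beta-1)(p-1)}$, so every fixed $p$ loses a polynomial factor when $\beta\ge2$. The single norm in Theorem 2.2(d) achieves $n^{o(1)}(s/n+n/d)$ for every $\beta>1$. Theorem 2.1(c) also extends a feature of the $\ell_p$ bounds, whose noise term grows exponentially in $1/(p-1)$. Any symmetric norm with $N(d)\le d^\gamma$ must inflate the rate $n/d$ by a factor $e^{(1-o(1))/\gamma}$ as $\gamma\to0$.

## 3. The Best Rate of a Fixed Norm

### 3.1 Setting

The trade-off also matters when all the data are noisy. Consider the worst-case error over 1-sparse ground truths,
$$\bar{\mathcal R}_n=\sup_{a\in\mathbb R}\mathcal R_n(ae_1).$$
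The minimax rate of this problem is $\log d/n$ (Raskutti et al., 2011), and every interpolator has error at least of order $n/d$ (Muthukumar et al., 2020). The natural benchmark is thus $\log d/n+n/d$.

### 3.2 Main Result

**Theorem 3.1.** *Let*
$$r_n^\star=\begin{cases}n/d,&1<\beta<2,\\[2pt] e^{(2+o(1))\sqrt{\log n}}/n,&\beta=2,\\[2pt] (\log n)^{\beta/(\beta-2)}/n,&\beta>2.\end{cases}$$
*For each $\beta>1$, some symmetric norm satisfies $\bar{\mathcal R}_n\lesssim r_n^\star$ for all large $n$. Every symmetric norm satisfies $\bar{\mathcal R}_n\gtrsim r_n^\star$ for infinitely many $n$.*

A fixed symmetric norm can therefore attain the benchmark exactly when $\beta<2$. The gap for $\beta\ge2$ is the cost of using the same norm in all dimensions, as the next statement shows.

**Proposition 3.2.** *There are sorted $\ell_1$-norms on $\mathbb R^d$, with weights depending only on $d$, for which $N(d)\lesssim\log d$ and, in the sense of Theorem 2.2,*
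$$\|\hat w-w^*\|_2^2\lesssim\frac{s\log(ed/s)}n+\frac nd .$$

These weights are the Gaussian quantiles used in SLOPE (Bogdan et al., 2013). Both statements are proved in Appendix D.

## 4. Proof Idea and Discussion of the Assumptions

### 4.1 Proof idea

For a standard normal $Z$, define $T:[0,\infty)\to[0,\infty)$ by $\mathbb P(|Z|>T(u))=e^{-u}$, and set
$$h_j=T\big(\log(d/j)\big),\qquad \Gamma_d(v)=\sum_{j=1}^dh_j|v|_{(j)} .$$
The quantity $\Gamma_d(v)$ approximates the Gaussian width of the set of signed permutations of $v$. By the (Convex) Gaussian Minimax Theorem, or (C)GMT, the convex hull of this set fits the noise roughly when $\Gamma_d(v)^2\ge n(1+\|v\|_2^2)$. This criterion does not involve the norm, and every point of the hull has norm at most $\|v\|$.

The key observation is that a vector which is spread out gains width when more coordinates become available.

**Lemma 4.1.** *Let $K\ge1$, and let $v\in\mathbb R^d\setminus\{0\}$ satisfy $d\|v\|_2^2\le2K\,\Gamma_d(v)^2$. Then for all $d'\ge d$,*
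$$\Gamma_{d'}(v)^2\ge\Big(1+\frac{\log(d'/d)}{\ell(K)-1}\Big)\Gamma_d(v)^2 .$$

Informally, let $\sqrt n/M$ be the norm needed to fit the noise, and suppose the fit has error $r=Kn/d$. We reuse this fit in a slightly larger problem. Lemma 4.1 raises $\log M^2$ by about $1/\ell(K)$ per unit of $\log d$. The extra samples lower it by about $r$ per unit of $\log n$. A small error at every scale therefore forces $M$ to grow. But a large $M$ means that the irrelevant features can cheaply imitate any vector, including the relevant feature.

The following proposition makes this precise and drives the lower bounds.

**Proposition 4.2.** *Let $r:[x_0,\infty)\to(0,1]$ be nonincreasing with $r(x)\to0$. Assume that $K(x)=r(x)x^{\beta-1}$ is nondecreasing and at least $e^\beta$. Fix $\delta>0$, and assume that*
$$I(n)=\int_{x_0}^n\Big(\frac{\beta}{\ell(K(x))}-(1+\delta)\,r(x)\Big)\frac{dx}x$$
*tends to infinity. If a symmetric norm satisfies $\mathcal R_n(w^*)\le r(n)$ for one fixed $w^*$ and all large $n$, then*
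$$N(d)\gtrsim e^{I(n)}\qquad\text{and}\qquad\bar{\mathcal R}_n\gtrsim e^{I(n)}/n .$$

The upper bounds follow the localization and uniform convergence scheme of Koehler et al. (2021), Wang et al. (2022) and Donhauser et al. (2022).

### 4.2 Limitations and discussion of the assumptions

**Assumption on the norm.** By Proposition 3.2, the lower bounds need the norm to be the same in all dimensions. In particular, they do not cover $\ell_p$ with $p$ depending on $d$. The proof also uses homogeneity, so it does not cover general convex potentials.

**Assumption on the ground truth.** Theorem 2.1 applies to $w^*=e_1$, the case studied by Donhauser et al. For $\beta\ge2$, the lower bound in Theorem 3.1 also uses signals of large amplitude, and we do not claim it for bounded amplitude. The gap is also specific to very sparse signals. For $\beta>2$ and $s=n^a$ with $0<a<1$, Theorem 2.2(b) with $A=\frac\beta{\beta-2}$ gives the minimax rate $s\log d/n$.

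**Assumption on the features.** Gaussianity enters through the (C)GMT and through the function $T$, which determines the exponents.

## 5. Related Work

The closest works are Donhauser et al. (2022), who identified the trade-off for $\ell_p$-norms, and Wang et al. (2022), whose rate for basis pursuit is the case $A=1$ of Theorem 2.2(a). Kur and Pathak (2026) revisit basis pursuit with geometric methods. Kur and Bizeul (2026) extend the $\ell_p$ analysis to sub-Gaussian features and $p\ge1+C/\log d$. They bound its noise term above and below by $e^{\Theta(1/(p-1))}n/d$, and give general bounds under uniform convexity or cotype 2. Aerni et al. (2023) prove a related trade-off for convolutional kernels.

Upper bounds for general norms appear in Chinot et al. (2020), Koehler et al. (2021) and Barzilai and Shamir (2026). General lower bounds include the bound $n/d$ of Muthukumar et al. (2020) and the bound of Chatterji and Long (2022) for interpolators with few nonzero entries. These results concern one dimension at a time. By Proposition 3.2, an argument of that kind cannot yield our trade-off.

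Other works design the interpolator. Muthukumar et al. (2020) attain the benchmark of Section 3 by a two-step procedure, which runs a sparse estimator and then interpolates its residuals. Varma and Hassibi (2025) optimize over convex potentials when $d\asymp n$, with a potential adapted to the problem.

Sorted $\ell_1$-norms are well studied as regularizers (Bogdan et al., 2013; Su and Candès, 2016), and inequality (9) below is in the spirit of Bellec et al. (2018). Property (7) is a quotient property in the sense of Wojtaszczyk (2010). There it is used to prove stability, whereas here it obstructs recovery.

## 6. Generality and Future Work

Lemma 4.1 does not involve the labels, so we expect a similar trade-off for max-margin classifiers under label noise. We have not proved one. It also remains to find the exponents for non-Gaussian features, and to decide whether Theorem 2.1(b) is sharp for $\alpha\ge1$.

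## 7. Conclusion

The conflict between a strong inductive bias and resilience to noise holds for every fixed symmetric norm, and basis pursuit sits exactly at one end of the optimal trade-off. The conflict is milder than the $\ell_p$ family suggests, since polynomial rates are compatible with exact recovery from polylogarithmically many samples. It is still strong enough to keep every fixed symmetric norm from being minimax optimal.

## Appendix A. Application of the (C)GMT

In this appendix $n$ and $d$ are arbitrary. We use the following result.

**Theorem A.1** (Gordon, 1988; Thrampoulidis et al., 2015). *Let $S\subset\mathbb R^d$ and $U\subset\mathbb R^n$ be compact, and let $\Psi$ be continuous on $S\times U$. Let $G\sim\mathcal N(0,I_n)$ and $H\sim\mathcal N(0,I_d)$ be independent, and define*
$$\Phi=\min_{v\in S}\max_{\zeta\in U}\ \langle\zeta,Xv\rangle+\Psi(v,\zeta),$$
$$\phi=\min_{v\in S}\max_{\zeta\in U}\ \|v\|_2\langle G,\zeta\rangle+\|\zeta\|_2\langle H,v\rangle+\Psi(v,\zeta).$$
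*Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$ for all $t$. If $S,U$ are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.*

Put $\Delta=16\sqrt{\log(ed)}$, and let $O(u)$ be the set of signed permutations of $u\in\mathbb R^d$.

**Lemma A.2.** *Fix $\xi\in\mathbb R^n$ and $u\in\mathbb R^d$. Each of the following holds with probability at least $1-2/d$.*

*(i) Every $v$ with $Xv=\xi$ satisfies $\Gamma_d(v)\ge\sqrt{\|\xi\|_2^2+n\|v\|_2^2}-\Delta\|v\|_2$.*

*(ii) If $\Gamma_d(u)\ge\sqrt{\|\xi\|_2^2+n\|u\|_2^2}+\Delta\|u\|_2$, then $Xv=\xi$ for some $v\in\operatorname{conv}O(u)$.*

*(iii) The set $X\operatorname{conv}O(u)$ contains the centered Euclidean ball of radius $\Gamma_d(u)-(\sqrt n+\Delta)\|u\|_2$, if this number is positive.*

*Proof.* Let $\mathcal G$ be the event that
$$\big|\|G\|_2-\sqrt n\big|\le\tfrac\Delta4,\qquad|\langle G,\xi\rangle|\le\tfrac\Delta4\|\xi\|_2,\qquad\Big(\sum_j(|H|_{(j)}-h_j)^2\Big)^{1/2}\le\tfrac\Delta4 .$$
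The last quantity is 1-Lipschitz in $H$ and has mean at most $\sqrt{5\log(ed)}$ by Lemma E.2. Gaussian concentration gives $\mathbb P(\mathcal G)\ge1-1/d$. On $\mathcal G$, for all $\rho\ge0$ and all $v$,
$$\Big|\|\rho G-\xi\|_2-\sqrt{\|\xi\|_2^2+n\rho^2}\Big|\le\tfrac34\Delta\rho,\qquad\Big|\max_{v'\in O(v)}\langle H,v'\rangle-\Gamma_d(v)\Big|\le\tfrac14\Delta\|v\|_2.\tag{1}$$
For the first bound, compare both terms with $(\|\xi\|_2^2+\rho^2\|G\|_2^2)^{1/2}$. The second follows from the rearrangement and Cauchy–Schwarz inequalities.

(i) Take $S=\{\|v\|_2\le B\}$, let $U$ be the Euclidean unit ball, and set
$$\Psi=-\langle\zeta,\xi\rangle+\Gamma_d(v)+\Delta\|v\|_2-\sqrt{\|\xi\|_2^2+n\|v\|_2^2}.$$
In $\phi$, the terms involving $\zeta$ have maximum $\big(\big\|\|v\|_2G-\xi\big\|_2+\langle H,v\rangle\big)_+$. By (1), $\phi\ge0$ on $\mathcal G$. Letting $t\uparrow0$ in Theorem A.1 gives $\mathbb P(\Phi<0)\le2/d$. Now let $B\to\infty$.

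(ii) Take $S=\operatorname{conv}O(u)$, the same $U$, and $\Psi=-\langle\zeta,\xi\rangle$. Then $\Phi=\min_S\|Xv-\xi\|_2$. By (1), the point of $O(u)$ minimizing $\langle H,v\rangle$ shows that $\phi=0$ on $\mathcal G$. Apply the convex part of Theorem A.1 with $t\downarrow0$.

(iii) Apply Theorem A.1 to $X^\top$, with $\Phi=\min_{\|\zeta\|_2=1}\max_{v\in O(u)}\langle\zeta,Xv\rangle$. Here $\phi=\max_{v\in O(u)}\langle H,v\rangle-\|u\|_2\|G\|_2$, which exceeds the stated radius on $\mathcal G$. Finally, $\Phi$ is the minimum over the sphere of the support function of $X\operatorname{conv}O(u)$. ∎

## Appendix B. Proofs of Proposition 4.2 and Theorem 2.1

### B.1 Proof of Proposition 4.2

Let $\epsilon=n^{-1/3}$. We have $\Delta/\sqrt n=o(\epsilon)$, and $\|\xi\|_2^2=n(1+o(\epsilon))$ with probability $1-o(1)$. Lemma A.2 therefore gives two statements, each with probability $1-o(1)$:
$$\text{every }v\text{ with }Xv=\xi\text{ satisfies }\ \Gamma_d(v)^2\ge(1-\epsilon)\,n\,(1+\|v\|_2^2);\tag{2}$$
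$$\text{if }\ \Gamma_d(u)^2\ge(1+\epsilon)\,n\,(1+\|u\|_2^2),\ \text{ then }Xv=\xi\text{ for some }v\text{ with }\|v\|\le\|u\|.\tag{3}$$
In (3) the vector $u$ is deterministic, and the $o(1)$ does not depend on it.

Choose $L\in(1,2)$ with $\beta\log L\le1$ and $L-1<(1+\delta)\log L$. Put
$$n_k=\lceil L^k\rceil,\quad d_k=d(n_k),\quad r_k=r(n_k),\quad\epsilon_k=n_k^{-1/3},\quad g_k=\frac{\beta\log L}{\ell(K(n_k))-1}\le\log L .$$

**Step 1: Passing from one dimension to the next.** For all $k$ beyond a large $k_0$, we construct deterministic vectors $v_k\in\mathbb R^{d_k}$ with
$$\|v_k\|_2^2\le r_k,\qquad\Gamma_{d_k}(v_k)^2\ge(1-\epsilon_k)\,n_k\,(1+\|v_k\|_2^2).\tag{4}$$
At sample size $n_{k_0}$, some minimizer has error at most $r_{k_0}$ with probability at least $1/2$. This event intersects (2). Let $v_{k_0}$ be the value of $\hat w-w^*$ at one outcome in the intersection.

Suppose $v_k$ has been constructed. By (4), Lemma 4.1 applies to it with $K=K(n_k)$. Also $n_{k+1}/n_k=L+O(1/n_k)$ and $\log(d_{k+1}/d_k)=\beta\log L+O(1/n_k)$. Hence
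$$\Gamma_{d_{k+1}}(v_k)^2\ge n_k\big(1+g_k+\|v_k\|_2^2-O(\epsilon_k)\big).$$
Set $q_k=1+g_k-(L-1)r_k-C\epsilon_k$. For a suitable $C$ independent of $k$, it follows that
$$\Gamma_{d_{k+1}}(v_k)^2-(1+\epsilon_{k+1})\,n_{k+1}\|v_k\|_2^2\ \ge\ (1+\epsilon_{k+1})\,n_kq_k .$$
Thus $u=t_kv_k$, with $t_k^2=n_{k+1}/(n_kq_k)$, satisfies the condition in (3) at sample size $n_{k+1}$.

At that sample size, with positive probability, (2) and (3) hold and some minimizer $\hat w$ has error at most $r_{k+1}$. Let $v_{k+1}=\hat w-w^*$ at one such outcome. Then (4) holds for $k+1$. Minimality gives $\|\hat w\|\le\|w^*\|+t_k\|v_k\|$, so
$$\|v_{k+1}\|\le t_k\|v_k\|+2\|w^*\|.\tag{5}$$

**Step 2: Solving the recursion.** We have $\liminf t_k^2\ge L/(1+\log L)>1$, so $P_k=\prod_{k_0\le i<k}t_i$ grows geometrically. Dividing (5) by $P_{k+1}$ and summing gives $\|v_k\|\lesssim P_k$. Equivalently, $\|v_k\|^2\lesssim n_k/\prod_{k_0\le i<k}q_i$.

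For $g,y\ge0$ we have $1+g-y\ge(1+g)(1-y)$ and $\log(1+g)\ge g/(1+g)$. By the choice of $L$, for large $i$,
$$\log q_i\ge\Big(\frac{\beta}{\ell(K(n_i))}-(1+\delta)r_i\Big)\log L-O(\epsilon_i).$$
The $\epsilon_i$ are summable. The functions $1/\ell(K(x))$ and $r(x)$ are bounded and monotone, so their Riemann sums in $\log x$ differ from their integrals by $O(1)$. Therefore
$$\|v_k\|^2\lesssim n_k\,e^{-I(n_k)}.\tag{6}$$

**Step 3: The irrelevant features fit every vector cheaply.** Let $n_k<n\le n_{k+1}$. Write $X=(X_1,X'')$, where $X_1$ is the first column. The matrix $X''$ has at least $d_k$ columns, and we apply Lemma A.2(iii) to $d_k$ of them with $u=v_k$. By (4), the radius is at least $(1-o(1))\sqrt{n_k}$.

Since $|I(n)-I(n_k)|=O(1)$, (6) shows that with probability $1-o(1)$,
$$\text{every }z\in\mathbb R^n\text{ equals }X''v\text{ for some }v\text{ with }\|v\|\le\|z\|_2/M,\qquad\text{where }M^2=c\,e^{I(n)}.\tag{7}$$
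Here $M\to\infty$. Also $M^2=o(n)$, because $\ell(K(x))\ge\beta+9$. From now on we condition on an $X''$ satisfying (7).

**Step 4: Noiseless recovery fails.** Let $m=\lfloor M^2/2\rfloor\le n$. Let $z$ agree with $X_1$ in its first $m$ entries and vanish elsewhere. With probability $1-o(1)$ we have $\|z\|_2<M$. Then (7) gives a vector of norm less than 1 that fits the first $m$ noiseless samples of $e_1$. So $e_1$ is not recovered from $m$ or fewer samples, and $N(d)>m$.

**Step 5: Large signals are shrunk.** For $a>0$ define
$$Q_a(z)=\min\{\|(a,v)\|:X''v=z\}-a .$$
This function is nonnegative and convex, and it is $1/M$-Lipschitz by (7). By the triangle inequality it is nonincreasing in $a$. As $a\to\infty$, it therefore converges pointwise to a convex $1/M$-Lipschitz function $Q$ that depends only on $X''$.

For the ground truth $ae_1$, let $F_a(b)$ be the least norm of an interpolator with first entry $a-b$. The function $F_a$ is convex, and for $b<a$,
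$$F_a(b)=a-b+Q_{a-b}(\xi+bX_1).$$
Put $b_0=M/(8\sqrt n)=o(1)$ and $Y=\xi+2b_0X_1$. Let $\zeta$ be the shortest subgradient of $Q$ at $Y$, so that $\|\zeta\|_2\le1/M$. Then
$$\lim_{a\to\infty}\big(F_a(2b_0)-F_a(b_0)\big)=-b_0+Q(Y)-Q(Y-b_0X_1)\le b_0\big(\langle\zeta,X_1\rangle-1\big).$$

Write $X_1=\frac{2b_0}{1+4b_0^2}Y+W$. The vector $W$ is centered Gaussian, independent of $(Y,X'')$, and has covariance at most $I_n$. Given $(Y,X'')$, the variable $\langle\zeta,W\rangle$ thus has variance at most $M^{-2}=o(1)$. With probability $1-o(1)$ we therefore have $\|Y\|_2\le2\sqrt n$ and
$$\langle\zeta,X_1\rangle\le\frac{2b_0\|Y\|_2}M+\langle\zeta,W\rangle\le\frac12+\frac14 ,$$
so the limit above is negative.

Hence, for each large $n$, some deterministic $a$ satisfies $F_a(2b_0)<F_a(b_0)$ with unconditional probability at least $3/4$. On that event, convexity forces every minimizer of $F_a$ to exceed $b_0$. Consequently $\bar{\mathcal R}_n\ge b_0^2=M^2/(64n)$. ∎

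### B.2 Proof of Theorem 2.1

We apply Proposition 4.2 with $x_0$ large.

(a) Take $r(x)=(\theta+\delta)/\log x$. Then $\ell(K(x))\sim(\beta-1)\log x$, and
$$I(n)=\Big(\frac\beta{\beta-1}-(1+\delta)(\theta+\delta)+o(1)\Big)\log\log n .$$
The coefficient is positive for small $\delta$. Let $\delta\downarrow0$.

(b) Take $r(x)=Cx^{-\alpha}$. Then
$$\frac1{\ell(K(x))}=\frac1{(\beta-1-\alpha)\log x}+O\Big(\frac{\log\log x}{\log^2x}\Big).$$
Both $r$ and the remainder are integrable against $dx/x$. Hence $I(n)=\frac{\beta}{\beta-1-\alpha}\log\log n+O(1)$.

(c) Take $r(x)=Kx^{1-\beta}$. Then $I(n)=\beta\log n/\ell(K)+O(1)$. ∎

## Appendix C. Proof of Theorem 2.2

Let $\|\cdot\|$ be a sorted $\ell_1$-norm on $\mathbb R^d$. Write $\Gamma=\Gamma_d$, $\rho=\|\hat w-w^*\|_2$ and $\omega_s^2=\sum_{j\le s}\lambda_j^2\le s$.

We condition on $\xi$ and rescale $(w^*,\xi)$ so that $\|\xi\|_2^2=n$. This preserves sparsity and, with probability $1-o(1)$, changes the error by a factor $1+o(1)$. The events used below do not depend on $w^*$.

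### C.1 Localization step

Suppose a deterministic vector $\bar z$ satisfies $V:=\Gamma(\bar z)^2/\|\bar z\|_2^2\gg n$. Let $u=\rho_u\bar z/\|\bar z\|_2$, where
$$\rho_u^2=\frac{n}{(\sqrt V-\Delta)^2-n}\sim\frac nV.\qquad\text{Then}\quad\Gamma(u)=\sqrt{n(1+\rho_u^2)}+\Delta\rho_u.\tag{8}$$
By Lemma A.2(ii), $\|\hat w\|\le\|w^*\|+\|u\|$ with probability $1-o(1)$.

### C.2 Uniform convergence step

For $s$-sparse $w^*$ and any $v$,
$$\|w^*+v\|\ \ge\ \|w^*\|-\omega_s\|v\|_2+\sum_{j>s}\lambda_j|v|_{(j)}\ \ge\ \|w^*\|+\|v\|-2\omega_s\|v\|_2.\tag{9}$$
For the first inequality, assign $\lambda_1,\dots,\lambda_s$ to $s$ coordinates containing the support of $w^*$, in decreasing order of $|w_j^*|$. Assign the other weights to the remaining coordinates in decreasing order of $|v_j|$. The $i$-th largest of these remaining entries is at least $|v|_{(s+i)}$. Both terms $\omega_s\|v\|_2$ come from Cauchy–Schwarz.

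Thus $v=\hat w-w^*$ satisfies $\|v\|\le\|u\|+2\omega_s\rho$. Suppose that $t,D\ge0$ satisfy $\Gamma(\cdot)\le t\|\cdot\|+D\|\cdot\|_2$. Lemma A.2(i) then gives
$$\sqrt{n(1+\rho^2)}\le t\|u\|+(D+\Delta+2t\omega_s)\rho.\tag{10}$$

Define
$$\mu=\max_{k\le d}\frac{h_1+\dots+h_k}{\lambda_1+\dots+\lambda_k},$$
and let $k_*$ be the largest maximizer. Abel summation gives $\Gamma(\cdot)\le\mu\|\cdot\|$. Lemma E.1 gives $\mu^2\le2\lambda_d^{-2}\log d$.

For $m$ noiseless samples, the same argument with $\xi=0$ and $u=0$ yields $\sqrt m\,\rho\le(\Delta+2\mu\omega_s)\rho$ with probability at least $1-2/d$. Taking $s=1$, we obtain
$$N(d)\lesssim\mu^2+\log d.\tag{11}$$
This proves all the claims about $N(d)$.

### C.3 Parts (b), (c) and (d)

Let $\bar z$ be the indicator vector of $\{1,\dots,k_*\}$, and take $t=\mu$ and $D=0$. Then $\mu\|u\|=\Gamma(u)$. Put $E=\Delta+2\mu\omega_s$. If $V\gg n$, then (8) and (10) give
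$$\tfrac13\min(\rho,\rho^2)\le\sqrt{1+\rho^2}-1\le\rho_u^2+\frac{\Delta^2}{2n}+\frac{E\rho}{\sqrt n}.$$
If also $E^2=o(n)$, this forces $\rho\le1$. With a universal constant $C$, we then get
$$\rho^2\le C\Big(\frac{\mu^2\omega_s^2+\log d}{n}+\frac nV\Big).\tag{12}$$

It remains to bound $V$ from below. The $h_j$ decrease, and $h_j\ge T(\log2)$ for $j\le d/2$. Hence, for a universal $c>0$,
$$V=k_*\Big(\frac1{k_*}\sum_{j\le k_*}h_j\Big)^2\ge k_*\max(c,h_{k_*}^2).\tag{13}$$

Write $\lambda_j=e^{-f(\log j)}$, using the formulas in the theorem. As a function of $x=\log j$, the quantity $\log(h_j/\lambda_j)$ has derivative $-\psi(x)$, where
$$\psi(x)=(\log T)'(\log d-x)-f'(x).$$
By Lemma E.1, $\psi(x)\le0$ whenever
$$f'(x)\,T(\log d-x)^2\ge1.\tag{14}$$
If (14) holds on $(0,\log k]$, then $h_j/\lambda_j$ is nondecreasing up to $k$. The ratios defining $\mu$ are its running weighted averages, so they are too. Hence $k_*\ge\lfloor k\rfloor$.

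(b) Here $f'(x)=\frac{A-1}{2(1+x)}$. By Lemma E.1, (14) holds for
$$x\le\Big(1-\frac1A\Big)\log d-\frac{A-1}{2A}\log\log d-C .$$
So $k_*\gtrsim d^{1-1/A}/\sqrt{\log d}$. Either $k_*\ge d^{1-1/A}$ or $h_{k_*}^2\gtrsim\log d$, and in both cases (13) gives $V\gtrsim d^{1-1/A}$. Moreover, $\mu^2\lesssim(\log d)^A$ and $\omega_s^2\lesssim s/(\log(es))^{A-1}$.

(c) Here $f'=\gamma/2$. Hence $k_*\ge\lfloor d\,\mathbb P(Z^2>2/\gamma)\rfloor\ge c\sqrt\gamma\,e^{-1/\gamma}d$ for large $d$, with $c$ universal. Moreover, $\mu^2\le2d^\gamma\log d$.

(d) Here $f'(x)\ge1/(2\sqrt{2\log d})$. Hence
$$k_*\ge\big\lfloor d\,\mathbb P\big(Z^2>2\sqrt{2\log d}\big)\big\rfloor=d\,e^{-(1+o(1))\sqrt{2\log d}}.$$
Moreover, $\mu^2\le2e^{\sqrt{2\log d}}\log d$.

In each case the hypotheses give $V\gg n$ and $E^2=o(n)$, so (12) proves the claim.

### C.4 Part (a)

Set
$$\kappa=\frac{\frac\beta{\beta-1}-A}{2\log n},\qquad j_0=\lceil e\,d^{1-1/A}\rceil .$$
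Since $\beta(1-1/A)<1$, we have $j_0\le n^{1-c'}$ for some $c'>0$. With $f'(x)=\frac{A-1}{2(1+x)}$, Lemma E.1 gives three facts:

1. $\psi(x)\ge\frac1{2(\log d-x)+1}-\frac{A-1}{2(1+x)}>0$ for $\log j_0\le x<\log d$.
2. $\psi(x)\sim\kappa$ uniformly for $|x-\log n|\le\sqrt{\log n}$.
3. $\psi(x)\le C\kappa$ for $0\le x\le\log n+\sqrt{\log n}$.

Let $J=\lceil n/(\kappa h_n^2)\rceil$. Then $J\asymp n$, because $h_n^2\sim2(\beta-1)\log n$. Define
$$t=h_J/\lambda_J,\qquad z_j=(h_j-t\lambda_j)_+,\qquad D=\|z\|_2 .$$
Since $h_j\le t\lambda_j+z_j$, we have $\Gamma(\cdot)\le t\|\cdot\|+D\|\cdot\|_2$.

By fact 1, $z_j=0$ for $j\ge J$. For $j<J$,
$$z_j=h_j\Big(1-\exp\Big(-\int_{\log j}^{\log J}\psi\Big)\Big)_+ .$$
By fact 3 and $h_1\lesssim h_n$, we have $z_j\lesssim\kappa h_n\log(J/j)$ for all $j<J$. By fact 2, $z_j\sim\kappa h_n\log(J/j)$ uniformly for $J/\log n\le j<J$, and $h_j\sim h_n$ in that range. Since $\int_0^1\log(1/x)\,dx=1$ and $\int_0^1\log^2(1/x)\,dx=2$,
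$$\sum_jh_jz_j\sim J\kappa h_n^2\sim n,\qquad D^2\sim2J\kappa^2h_n^2\sim2\kappa n .$$

By fact 1 again, $z_j=\lambda_j(h_j/\lambda_j-t)_+$ is nonincreasing for $j\ge j_0$. So $\bar z_j:=z_{\max(j,j_0)}$ is nonincreasing. It differs from $z$ in fewer than $n^{1-c'}$ entries, while $t$ and all entries of $h,z,\bar z$ are at most polylogarithmic in $n$. Therefore
$$\Gamma(\bar z)\sim n,\qquad\|\bar z\|_2\sim D,\qquad\Gamma(\bar z)-t\|\bar z\|=\sum_j(h_j-t\lambda_j)\bar z_j\sim D^2 .$$

Use this $\bar z$ in (8), and put $\rho_0=D/\sqrt n$. Then $V\sim n/\rho_0^2\gg n$ and $\rho_u\sim\rho_0$. Also $\Delta+2t\omega_s=o(D)$, since $s\le n^{1-c}$. Hence
$$t\|u\|=\Gamma(u)-(1+o(1))D\rho_u=\sqrt n\,\Big(1-\big(\tfrac12+o(1)\big)\rho_0^2\Big),$$
and (10) becomes
$$\sqrt{1+\rho^2}-1\le(1+o(1))\rho_0\rho-\big(\tfrac12+o(1)\big)\rho_0^2 .$$
The left side is at least $\frac13\min(\rho,\rho^2)$, so $\rho\lesssim\rho_0$. Expanding the square root then gives $(\rho-\rho_0)^2=o(\rho_0^2)$. Thus $\rho^2\sim2\kappa$, as claimed. ∎

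## Appendix D. Proofs of Theorem 3.1 and Proposition 3.2

**Upper bounds in Theorem 3.1.** Apply Theorem 2.2 with $s=1$. For $\beta<2$, use part (c) with $\gamma<2/\beta-1$. For $\beta=2$, use part (d). For $\beta>2$, use part (b) with $A=\frac\beta{\beta-2}$, for which $d^{1-1/A}\asymp n^2$.

**Lower bounds in Theorem 3.1.** For $\beta<2$, note that $\sum_jh_j^2\le2\sum_j\log(d/j)\le2d$. Then (2) gives $\|\hat w-w^*\|_2^2\ge(1-o(1))n/(2d)$, which is the known universal bound.

For $\beta\ge2$, define
$$r(x)=\frac{e^{2\sqrt{\log x}}}x\quad(\beta=2),\qquad r(x)=\frac{(\log x)^{\beta/(\beta-2)}}x\quad(\beta>2).$$
If $\bar{\mathcal R}_n>r(n)$ for infinitely many $n$, we are done. Otherwise Proposition 4.2 applies with $w^*=e_1$. In both cases $r$ is integrable against $dx/x$.

- For $\beta=2$, we have $\ell(K(x))\sim2\sqrt{\log x}$. Hence $I(n)\sim2\sqrt{\log n}$.
- For $\beta>2$, we have $\ell(K(x))=(\beta-2)\log x+O(\log\log x)$. As in Appendix B.2, $I(n)=\frac\beta{\beta-2}\log\log n+O(1)$.

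The bound $\bar{\mathcal R}_n\gtrsim e^{I(n)}/n$ completes the proof. ∎

**Proof of Proposition 3.2.** Take $\lambda_j=h_j/h_1$. The derivations of (11)–(13) apply to any weights. Here every ratio in the definition of $\mu$ equals $h_1$, so $\mu^2\le2\log d$, $k_*=d$ and $V\gtrsim d$. Also $\mu^2\omega_s^2=\sum_{j\le s}h_j^2\le2s\log(ed/s)$. Now apply (11) and (12). ∎

## Appendix E. Technical Lemmas

**Lemma E.1.** *The function $T$ is increasing and $\sqrt{\pi/2}$-Lipschitz. For $u>0$,*
$$T(u)^2\le2u,\qquad\frac1{2u+1}\le(\log T)'(u)\le\frac1{T(u)^2}.$$
*For $u\ge1$ we also have $T(u)^2\ge2u-\log u-C$.*

*Proof.* The derivative of $T^{-1}(x)=-\log\mathbb P(|Z|>x)$ is the Gaussian hazard rate $\eta(x)$. It is increasing, with $\eta(0)=\sqrt{2/\pi}$, and satisfies the Mills ratio bounds $x\le\eta(x)\le x+1/x$. All claims follow from these facts and the identities
$$T'=1/\eta(T),\qquad T(u)^2=2u-2\log\big(\eta(T(u))/\eta(0)\big).\qquad∎$$

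**Lemma E.2.** *For $H\sim\mathcal N(0,I_d)$, we have $\mathbb E\sum_j(|H|_{(j)}-h_j)^2\le5\log(ed)$.*

*Proof.* By Rényi's representation of exponential order statistics, $|H|_{(j)}$ has the law of $T(S_j)$. Here $S_j=\sum_{i=j}^dE_i/i$, with independent standard exponential variables $E_i$. We have $|\mathbb ES_j-\log(d/j)|\le1/j$ and $\operatorname{Var}S_j\le2/j$. The Lipschitz bound gives $\mathbb E(|H|_{(j)}-h_j)^2\le\frac{3\pi}{2j}$. Sum over $j$. ∎

**Proof of Lemma 4.1.** Put $u_j=\log(d/j)$ and $\tau=\log(d'/d)$. Define probabilities $\pi_j=h_j|v|_{(j)}/\Gamma_d(v)$ and their mean $\bar u=\sum_j\pi_ju_j$.

Integrating the lower bound on $(\log T)'$ gives
$$T(u+\tau)\ge T(u)\Big(1+\frac\tau{u+1/2}\Big)^{1/2}.$$
The last factor is log-convex in $u$, hence convex. By Jensen's inequality,
$$\Gamma_{d'}(v)\ge\Gamma_d(v)\sum_j\pi_j\Big(1+\frac\tau{u_j+1/2}\Big)^{1/2}\ge\Gamma_d(v)\Big(1+\frac\tau{\bar u+1/2}\Big)^{1/2}.$$
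It remains to show that $\bar u+\frac12\le\ell(K)-1$.

For $0<\nu\le1$, Jensen's inequality, Cauchy–Schwarz and $h_j^2\le2u_j$ give
$$e^{(1-\nu)\bar u}\le\Big(\sum_j\pi_je^{(1-\nu)u_j/2}\Big)^2\le\frac{\|v\|_2^2}{\Gamma_d(v)^2}\sum_j2u_je^{(1-\nu)u_j}\le4K\int_0^1x^{\nu-1}\log\frac1x\,dx=\frac{4K}{\nu^2}.$$
Choosing $\nu=1/(1+\bar u)$ yields
$$\bar u\le1+\log(4K)+2\log(1+\bar u).\tag{15}$$
Since $2\log(1+\bar u)\le\bar u/2+2$, inequality (15) implies $1+\bar u\le10\log(eK)$. Substituting this back into (15) gives
$$\bar u\le\log K+2\log\log(eK)+7=\ell(K)-2 .\qquad∎$$
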